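# Policy gradient at infinite intensity: from control randomisation to threshold policies in switching and impulse control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control randomisation expresses the policy gradient as an expected sum over the action times, provided that the policy acts with bounded intensity. Switching and impulse controls are reached only at infinite intensity, where the score diverges. We carry the representation through this limit for nondegenerate diffusions in any dimension. On Poisson, deterministic and random discrete grids of rate $\Lambda$, the policy gradient and all higher derivatives converge at order $\Lambda^{-1/2}$ to those of the limiting threshold policy. The limiting gradient is again a sum over action times. We also give a form of the randomised gradient with variance $O(\log\Lambda)$, whereas the known form can have variance of order $\Lambda$. An example shows that the orders $\Lambda^{-1/2}$ and $\log\Lambda$ are attained.

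## 1 Introduction

Policy gradient methods for regular controls of diffusions were developed by Jia and Zhou [10]. Using the control randomisation of Bouchard [2], Denkert, Pham and Warin [5] treated Markovian problems in which actions form a marked point process with controlled intensity $\lambda^\theta$. Their main theorem reads
$$
\nabla_\theta J=\mathbb E\sum_{\tau_n\le T}Q\,\nabla_\theta\log\lambda^\theta, \tag{1.1}
$$
where $Q$ is the change in value caused by the $n$-th action, net of its cost. The proof is a change of measure, and it assumes that $\lambda^\theta$ is bounded and bounded away from zero.

The policies of the original switching problem act on hitting a boundary. Their laws are singular to one another, so this argument does not reach them. It is proposed in [5] to let the intensity grow during training. However, (1.1) does not say whether the gradients then converge, what their limit is, or whether they can still be estimated.

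The results we know of on this limit concern values. Huang, Li, Yu and Zhou [9] and Dong [6] prove convergence of entropy-regularised switching values, the latter with a rate. Soner and Tissot-Daguette [15] treat fuzzy stopping boundaries, and Gobet and Menozzi [8] treat discrete monitoring. At infinite intensity, Costantini, Gobet and El Karoui [3] computed the boundary sensitivity for a single exit. Luo and Yu [12] recently obtained a policy gradient for one-dimensional singular control, taking differentiability in the parameter as a hypothesis. The growth of the variance of score estimators on fine grids was pointed out by Munos [13].

We answer the three questions for repeated interventions in any dimension, with regime-dependent drift and volatility. The gradient and all higher derivatives converge at a sharp rate, even for discontinuous intensities. The limit involves only the states at the action times. A regrouping of (1.1) has at most logarithmic variance. These conclusions require more of the dynamics than [5] does, and Remark 2.2 shows that some such restriction is necessary.

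The proof changes coordinates so that the large intensity depends on neither time nor the parameter. Differentiation then never falls on it. Transport to a fixed domain is classical in shape optimisation; see Dambrine and Kateb [4] for the consistency of shape gradients under a different relaxation. We combine it with energy estimates of the kind used in penalisation methods [1] and with Aubin–Nitsche duality. The regrouping of (1.1) averages over actions, as in all-action estimators [14].

Section 2 states and proves the theorem. Section 3 applies it to the sampling grids and intensity schedules of [5]. Section 4 shows that the estimates are sharp.

## 2 Policy gradient for randomised and threshold policies

### 2.1 Control problem setup

Let $A$ be a Polish space and $\mu(de|a)$ a probability kernel on $A$. Between actions, the regime $I\in A$ is constant and $X\in\mathbb R^d$ follows
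$$
dX_s=b(s,X_s,I_s)\,ds+\sigma(s,X_s,I_s)\,dW_s ,
$$
with generator $L$. An action with mark $e$ at time $s$ costs $c(s,x,a,e)$ and moves $(x,a)$ to $(x+\gamma(s,x,a,e),e)$. For actions $(\tau_n,e_n)$ in $(t,T]$, the reward is
$$
J(t,x,a)=\mathbb E\Big[g(X_T,I_T)+\int_t^Tf(s,X_s,I_s)\,ds-\sum_{\tau_n\le T}c(\tau_n,X_{\tau_n-},I_{\tau_n-},e_n)\Big].
$$

Policies are indexed by $\theta$ in an open set $\Theta\subset\mathbb R^p$. A real function $h^\theta(t,x,a)$ governs when to act. The mark is drawn from a probability density $\pi^\theta(e|t,x,a)$ with respect to $\mu(de|a)$.

**Assumption A.** The data are Borel, defined for $t\in\mathbb R$, and $C^\infty$ in $(\theta,t,x)$. There are $r,c_0>0$ such that the following hold uniformly in all variables.

- **(A1)** $b,\sigma,f,g,c,\pi$ and all their derivatives are bounded. So are the derivatives of positive order of $\gamma$ and $h$. Moreover $\sigma\sigma^\top\ge c_0\mathrm{Id}$ and $|\nabla_\theta\pi|\le C\pi$.
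- **(A2)** $|\nabla_xh|\ge c_0$ on $\{|h|\le3r\}$.
- **(A3)** If $h^\theta(t,x,a)\ge-r$ and $\pi^\theta(e|t,x,a)>0$, then $h^\theta(t,x+\gamma(t,x,a,e),e)\le-6r$.

Condition (A3) is a hysteresis condition: an action leads strictly inside the waiting region.

The **threshold policy** acts as soon as $h^\theta(s,X_s,I_s)\ge0$. Its reward is denoted by $J^\infty$.

A randomised policy is specified by a clock and a profile. The **clock** is either $\bar\nu(ds)=ds$, in which case we set $\Delta=0$, or $\bar\nu=\Delta\sum_{j\ge1}\delta_{j\Delta}$ with $T/\Delta\in\mathbb N$. We call the intervals $((j-1)\Delta,j\Delta)$ cells. A **profile** is a bounded Borel function $\ell\ge0$ on $\mathbb R$ that vanishes on $(-\infty,-r]$, is constant on $[r,\infty)$, and satisfies $\Delta\ell\le1$.

Under the **randomised policy**, the actions have compensator
$$
\lambda^\theta(e|s,X_{s-},I_{s-})\,\mu(de|I_{s-})\,\bar\nu(ds),\qquad \lambda^\theta=\ell(h^\theta)\,\pi^\theta .
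$$
Its reward is denoted by $J^\ell$. We say that $\ell$ has **width** $w$ if
$$
\int_{-\infty}^0z^2\ell(z)\,dz\le w,\qquad \ell\ge w^{-2}\ \text{ on }[w,\infty). \tag{2.1}
$$
This implies $\Delta\le w^2$. No continuity or monotonicity of $\ell$ is required.

For either policy, set
$$
\begin{aligned}
\mathcal Mu(t,x,a)&=\int_A\big(u(t,x+\gamma,e)-c\big)\,\pi^\theta(e|t,x,a)\,\mu(de|a),\\
Q(t,x,a,e)&=J(t,x+\gamma,e)-J(t,x,a)-c(t,x,a,e),\qquad \bar Q=\mathcal MJ-J .
\end{aligned}
$$
Thus $\bar Q$ is the average of $Q$ over the mark. Finally, define
$$
\mathfrak m=\sup_{h^\theta(T,x,a)=0}|\mathcal Mg-g|(T,x,a),\qquad
\mathcal I(\ell)=\int_{\{\ell>0\}}(w+|z|)^3\,\frac{\ell'(z)^2}{\ell(z)}\,dz ,
$$
with $\sup\emptyset=0$. The number $\mathfrak m$ measures the failure of value matching at the horizon.

### 2.2 Gradient representation

In sums over actions, each term is evaluated at $(\tau_n,X_{\tau_n-},I_{\tau_n-},e_n)$. We write $\partial_h=|\nabla_xh^\theta|^{-2}\nabla_xh^\theta\cdot\nabla_x$, taken from the side $\{h^\theta<0\}$.

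**Theorem 2.1.** *Let Assumption A hold. There are constants $w_0\in(0,1/3)$, $C$ and $C_k$, depending only on $T$, the dimensions and the constants in Assumption A, with the following property. Take any clock, any profile of width $w\le w_0$, and any $(t,x,a,\theta)$ with $t\in[0,T]$ and $h^\theta(t,x,a)\le-6r$.*

*(i) Both $J^\ell(t,x,a)$ and $J^\infty(t,x,a)$ are $C^\infty$ in the parameter near $\theta$. For every $k\ge0$,*
$$
|\nabla^k_\theta J^\infty|\le C_k,\qquad |\nabla_\theta^kJ^\ell-\nabla_\theta^kJ^\infty|\le C_k\,w. \tag{2.2}
$$

*(ii) If $\ell\in C^2$, then $\nabla_\theta J^\ell=\mathbb E\,\mathcal G$, where*
$$
\mathcal G=\sum_{\tau_n\le T}\Big(\frac{\ell'}{\ell}(h^\theta)\,\bar Q^\ell\,\nabla_\theta h^\theta+Q^\ell\,\nabla_\theta\log\pi^\theta\Big), \tag{2.3}
$$
*and*
$$
\mathbb E|\mathcal G|^2\le C\Big(1+\mathcal I(\ell)\big(1+\mathfrak m^2|\log w|\big)\Big). \tag{2.4}
$$

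*(iii) Under the threshold policy, the following sum is absolutely integrable, and*
$$
\nabla_\theta J^\infty=\mathbb E\sum_{\tau_n<T}\Big(-\partial_h\bar Q^\infty\,\nabla_\theta h^\theta+Q^\infty\,\nabla_\theta\log\pi^\theta\Big). \tag{2.5}
$$

*Proof.* Constants never depend on the clock, on $\ell$ or on $w$, and $w_0$ is decreased when needed. Statements without a superscript hold for both policies.

We use the following classical facts about uniformly parabolic operators whose coefficients are bounded with all their derivatives [7, 11].

- Each derivative of the transition density $\Gamma(t,y;s,x)$ is bounded by $C(s-t)^{-N}e^{-|x-y|^2/(C(s-t))}$, for some $C$ and $N$.
- Interior and boundary Schauder estimates hold, as do local $L^1$–$L^\infty$ estimates.
- On a uniformly smooth domain, the Dirichlet problem has elliptic $H^m$ regularity and parabolic maximal $L^2$ regularity.

**Step 1. Decomposition at the first action.** Fix $\theta_0$, and restrict $\theta$ to a ball around it on which $|h^\theta-h^{\theta_0}|\le r$. Choose smooth $[0,1]$-valued functions $\zeta,\chi$ of $h^{\theta_0}$ such that
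$$
\begin{aligned}
\zeta&=1\text{ on }\{h^{\theta_0}\le-5r\},&\zeta&=0\text{ on }\{h^{\theta_0}\ge-4r\},\\
\chi&=1\text{ on }\{h^{\theta_0}\le-3r\},&\chi&=0\text{ on }\{h^{\theta_0}\ge-2r\}.
\end{aligned}
$$
No action is taken on the support of $\chi$, and every action lands where $\zeta=1$.

Between two actions, $h^\theta(s,X_s,I_s)$ must rise by $5r$. Its drift and volatility are bounded. So there is a fixed $t_0>0$ such that this takes longer than $t_0$ with conditional probability at least $1/2$. Iterating the resulting bound on the Laplace transform of the waiting times gives
$$
\mathbb P(\tau_n\le T)\le Ce^{-n/C}. \tag{2.6}
$$
In particular $J$ is uniformly bounded.

Write $\tau=\tau_1$, suppress the current regime, and define
$$
S[F,G]=\mathbb E\Big[\int_t^{\tau\wedge T}F(s,X_s)\,ds+G(X_T)1_{\tau>T}\Big],\qquad
\mathsf K\varphi=\mathbb E\big[\varphi(\tau,X_{\tau-})1_{\tau\le T}\big].
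$$
The Markov property and Itô's formula give
$$
J=S[f,g]+\mathsf K\mathcal M(\zeta J),\qquad
\mathsf K\varphi=\varphi+S[(\partial_t+L)\varphi,-\varphi(T)]. \tag{2.7}
$$

Let $C^m_b$ be the space of functions on $[0,T]\times\mathbb R^d\times A$ whose $(t,x)$-derivatives up to order $m$ are continuous in $(t,x)$ and uniformly bounded. Steps 2 and 3 prove that, for all $k$ and $m$,
$$
\begin{aligned}
\|\zeta\,\nabla_\theta^k(S^\ell-S^\infty)[F,G]\|_{C_b^m}&\le Cw\,\|(F,G)\|_{C_b^k},\\
\|\zeta\,\nabla_\theta^kS^\infty[F,G]\|_{C_b^m}&\le C\,\|(F,G)\|_{C_b^k}\qquad(k\ge1).
\end{aligned} \tag{2.8}
$$

**Step 2. Freezing the boundary.** Start from $(t,y)\in\operatorname{supp}\zeta$, and let $p(s,\cdot)$ be the density of $X_s$ on $\{\tau>s\}$. By uniqueness for the forward equation, $p=\chi\Gamma+q$. Here $q$ vanishes for $s\le t$ and solves the same killed forward equation as $p$, with source
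$$
\phi=-[\partial_s-L^*,\chi]\,\Gamma .
$$
The derivatives of $\chi$ are supported at a fixed distance from $(t,y)$. Hence $\phi$, extended by zero for $s\le t$, is smooth in $(t,y,s,x)$, and all its derivatives are $O(e^{-2|x-y|})$. Neither $\phi$ nor $\chi\Gamma$ depends on $\theta$ or on the policy.

Put $H=h^{\theta_0}(0,\cdot)$ and $h_\xi=h^{\theta_0+\xi(\theta-\theta_0)}(\xi s,\cdot)$ for $\xi\in[0,1]$. Take $\vartheta\in C_c^\infty(-3r,3r)$ equal to $1$ on $[-2r,2r]$. Let $\Phi=\Phi_{s,\theta}$ be the flow, from $\xi=0$ to $\xi=1$, of the vector field
$$
-\vartheta(h_\xi)\,\partial_\xi h_\xi\,\nabla h_\xi/|\nabla h_\xi|^2 .
$$
For $s$ in a bounded interval, $\Phi^{\pm1}-\mathrm{id}$ is bounded with all its derivatives in $(\theta,s,x)$.

Along the flow, $h_\xi$ has derivative $(1-\vartheta(h_\xi))\partial_\xi h_\xi$. The levels in $[-2r,2r]$ are therefore preserved and cannot be crossed. Consequently
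$$
\ell\big(h^\theta(s,\Phi(x))\big)=\ell(H(x)),\qquad \Phi(D)=\{h^\theta(s,\cdot)<0\},\quad\text{where } D=\{H<0\}.
$$
Write $\Sigma_z=\{H=z\}$ and $\Sigma=\Sigma_0$, and let $n$ be the outer normal of $D$. We abbreviate $\ell(H)$ to $\ell$.

Now set
$$
u(s,x)=\omega(s,x)\,q(s,\Phi(x))\det\nabla\Phi(x),\qquad \omega=\exp\big(\sqrt{1+|x-y|^2}-\kappa s\big).
$$
The two forward equations become
$$
\begin{aligned}
du^\ell+\mathcal Au^\ell\,ds+\ell\,u^\ell_-\,\bar\nu(ds)&=\tilde\phi\,ds&&\text{in }\mathbb R^d,\\
\partial_su^\infty+\mathcal Au^\infty&=\tilde\phi&&\text{in }D,\qquad u^\infty=0\text{ on }D^c,
\end{aligned} \tag{2.9}
$$
where $u_-(s)=u(s-)$. The operator $\mathcal A$ is $-\operatorname{div}(\mathsf a\nabla\,\cdot)$ plus lower-order terms. Its coefficients are bounded with all their derivatives in $(\theta,s,x)$. We fix $\kappa$ so large that $\langle\mathcal Av,v\rangle\ge C^{-1}\|v\|_{H^1}^2$.

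The source $\tilde\phi$ is supported in $D$, vanishes for $s\le0$, and has all its derivatives bounded in $L^2$. In (2.9), neither $\ell$ nor $D$ depends on $(\theta,s)$.

Since the source vanishes for $s\le0$, the compatibility conditions of every order hold. Differentiating the Dirichlet problem and using elliptic regularity gives
$$
\sup_{s\le T}\|\nabla_\theta^k\partial_s^ju^\infty(s)\|_{H^m(D)}\le C_{k,j,m}. \tag{2.10}
$$

**Step 3. Estimates in the boundary layer.** Let $\mathsf D=\partial_s$ if $\Delta=0$, and $\mathsf Du=(u-u(\cdot-\Delta))/\Delta$ otherwise. Let $\partial$ be any product of $\mathsf D$'s and $\theta$-derivatives. It commutes with the killing term in (2.9). For fixed $\ell$, the functions $\partial u^\ell$ exist by the usual difference quotient argument. The task is to bound them uniformly.

*(a) Traces.* Put $|v|_w^2=\|v\|_{H^1}^2+w^{-2}\|v\|^2_{L^2(H\ge2w)}$. By (A2), the flow of $\nabla H/|\nabla H|^2$ gives coordinates $\Sigma\times[-3r,3r]$ with Jacobian bounded above and below. On each flow line,
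$$
v(z)^2\le2v(z')^2+2|z-z'|\int|v'|^2 .
$$
Averaging over $z'\in[2w,3w]$ gives the first estimate below. Integrating it over $z\in[0,2w]$ gives the second:
$$
\|v\|_{L^2(\Sigma_z)}^2\le C(w+|z|)\,|v|_w^2\quad(|z|\le2r),\qquad \|v\|_{L^2(D^c)}\le Cw\,|v|_w . \tag{2.11}
$$
For $v\in H^2(D)\cap H_0^1(D)$, extended by zero, the same coordinates and (2.1) give
$$
\|v\|_{L^2(\Sigma_z)}\le C|z|\,\|v\|_{H^2(D)},\qquad \int\ell v^2\le Cw\,\|v\|_{H^2(D)}^2 . \tag{2.12}
$$

*(b) Energy.* Suppose that $u=0$ for $s\le0$ and
$$
du+\mathcal Au\,ds+\ell\,(u_--\beta)\,\bar\nu(ds)=(B+N\delta_\Sigma)\,ds . \tag{2.13}
$$
Set $[u]^2=\int_0^T|u|_w^2\,ds+\iint\ell u_-^2\,dx\,d\bar\nu$. We claim that
$$
[u]^2\le C\Big(\int_0^T\big(\|B\|_{H^{-1}}^2+w\|N\|_{L^2(\Sigma)}^2\big)ds+\iint\ell\beta^2\,dx\,d\bar\nu\Big). \tag{2.14}
$$

If $\Delta=0$, we use $2\ell u(u-\beta)\ge\ell u^2-\ell\beta^2$. At a grid time, convexity gives $u^2\le(1-\Delta\ell)u_-^2+\Delta\ell\beta^2$. In both cases, testing with $u$ and using (2.11) yields
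$$
\int_0^T\|u\|_{H^1}^2ds+\iint\ell u_-^2\,dx\,d\bar\nu
\le C\big(\|B\|_{L^2H^{-1}}+\sqrt w\,\|N\|_{L^2L^2(\Sigma)}\big)[u]+C\iint\ell\beta^2\,dx\,d\bar\nu .
$$
It remains to bound $w^{-2}\int_0^T\|u\|^2_{L^2(H\ge2w)}ds$ by a constant times the sum of the left side and $\|B\|^2_{L^2H^{-1}}$. For $\Delta=0$, this is immediate from (2.1).

For $\Delta>0$, take a cut-off $\chi_w$ equal to $0$ on $\{H\le w\}$ and to $1$ on $\{H\ge2w\}$, with $|\nabla\chi_w|\le C/w$. Testing with $\chi_w^2u$ inside a cell gives
$$
\Big|\frac d{ds}\|\chi_wu\|_{L^2}^2\Big|\le w^{-2}\|\chi_wu\|_{L^2}^2+C\big(\|u\|_{H^1}^2+\|B\|_{H^{-1}}^2\big).
$$
Apply Gronwall's lemma backwards from the right endpoint $s_j$ of the cell. Since $\Delta\le w^2$ and $w^{-2}\chi_w^2\le\ell$,
$$
w^{-2}\int_{\rm cell}\|\chi_wu\|_{L^2}^2ds\le C\Delta\int\ell\,u(s_j-)^2dx+C\int_{\rm cell}\big(\|u\|_{H^1}^2+\|B\|^2_{H^{-1}}\big)ds .
$$
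Summing over the cells and using Young's inequality proves (2.14).

For the rest of Step 3, take $u=\partial(u^\ell-u^\infty)$. By Green's formula, it solves (2.13) with
$$
N=-\partial(\mathsf a\nabla u^\infty\cdot n),\qquad\beta=-\partial u^\infty .
$$
By Leibniz's rule, $B$ is a finite sum of terms $\mathcal A'u'$. Each $\mathcal A'$ is a second-order operator with bounded smooth coefficients. Each $u'$ is a derivative of $u^\ell-u^\infty$ of strictly lower order, possibly delayed in time. At order zero, $B=0$. Thus (2.10), (2.12), (2.14) and induction on the order give
$$
[u]\le C\sqrt w . \tag{2.15}
$$

*(c) Duality.* Let $\psi$ have norm one in $L^2((0,T)\times D)$. Solve $-\partial_sv+\mathcal A^*v=\psi$ in $D$, with zero boundary and terminal values. Then $\|\partial_sv\|_{L^2L^2}+\|v\|_{L^2H^2(D)}\le C$. Comparing $v(s_j)$ with $v(s)$ on each cell, and using $\Delta\ell\le1$ and (2.12), we get
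$$
\iint\ell v^2\,dx\,d\bar\nu\le2\iint\ell v^2\,dx\,ds+2\Delta\|\partial_sv\|_{L^2L^2}^2\le Cw .
$$
Test (2.13) with $v$, extended by zero:
$$
\int_0^T\!\!\int_Du\psi=-\int_0^T\!\!\int_\Sigma u\;\mathsf a\nabla v\cdot n-\iint\ell\,(u_--\beta)\,v\,dx\,d\bar\nu+\int_0^T\langle B,v\rangle\,ds .
$$
The first term on the right is $O(w)$ by (2.11) and (2.15). The second is $O(w)$ by Cauchy–Schwarz. In the third, moving all derivatives onto $v$ gives
$$
|\langle\mathcal A'u',v\rangle|\le C\big(\|u'\|_{L^2(D)}+\|u'\|_{L^2(\Sigma)}\big)\|v\|_{H^2(D)} .
$$
A second induction, together with (2.11) on $D^c$, proves
$$
\|u\|_{L^2((0,T)\times\mathbb R^d)}\le Cw . \tag{2.16}
$$

*(d) Fixed times.* We have $u(s)=\int_0^s\mathsf Du$ if $\Delta=0$, and $u(s)=\Delta\sum_{i\ge0}\mathsf Du(s-i\Delta)$ otherwise. Applying (2.15) and (2.16) to $\mathsf Du$ gives
$$
|u(s)|_w^2\le Cw,\qquad\|u(s)\|_{L^2}^2\le Cw^2 . \tag{2.17}
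$$
These bounds hold for every $s$ if $\Delta=0$, and on average over every cell if $\Delta>0$.

In the second case, write the energy inequality from $s$ to $T$ and average over $s$ in the last cell. The terms involving $B$, $N$ and $\beta$ contribute at most $C\Delta\le Cw^2$, by (2.17), (2.10) and (2.12). Hence, for both clocks,
$$
\|u(T)\|_{L^2}\le Cw . \tag{2.18}
$$

Up to a term independent of $\theta$ and of the policy, $S^\ell[F,G](t,y)$ equals
$$
\int_0^T\!\!\int u^\ell\,\omega^{-1}F(s,\Phi)\,dx\,ds+\int\big(u^\ell\,\omega^{-1}G(\Phi)\big)(T)\,dx ,
$$
and the same holds for $S^\infty$ with $u^\infty$. Since $\omega^{-1}\in L^2$, estimates (2.10), (2.16) and (2.18) prove (2.8) for $m=0$. A derivative of $q$ in $(t,y)$ solves the same equation with the corresponding derivative of $\phi$ as source. The argument therefore gives (2.8) for every $m$.

**Step 4. Proof of (i).** By (2.7), $Y=\zeta J$ solves an affine equation $Y=U+\mathcal TY$, where $\mathcal T$ is the linear part of $\zeta\mathsf K\mathcal M$. By (2.6), $\sum_n\mathcal T^n$ converges in operator norm on bounded functions, with a uniform bound.

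On $\{h^{\theta_0}<-2r\}$, the function $\mathsf K\varphi$ solves $(\partial_t+L)\mathsf K\varphi=0$ with zero terminal value. By interior estimates, $\mathcal T$ maps bounded functions to $C_b^m$ with uniformly bounded norm. Likewise $U$ is uniformly bounded in $C_b^m$. Hence
$$
(1-\mathcal T)^{-1}=1+\mathcal T(1-\mathcal T)^{-1}
$$
is uniformly bounded on $C_b^m$, and $\|Y\|_{C^m_b}\le C_m$.

Fix $k$ and take $m=k+3$. The map $\mathcal M$ acts on $C^m_b$ and is smooth in $\theta$. By (2.7) and (2.8), the $\theta$-derivatives of $U$ and $\mathcal T$ up to order $k+1$ are uniformly bounded, in $C^m_b$ and in operator norm respectively. So both are $C^k$ in these norms. The same derivatives of $U^\ell-U^\infty$ and $\mathcal T^\ell-\mathcal T^\infty$ are $O(w)$. Differentiating $Y^\infty=(1-\mathcal T^\infty)^{-1}U^\infty$ and
$$
Y^\ell-Y^\infty=(1-\mathcal T^\ell)^{-1}\big(U^\ell-U^\infty+(\mathcal T^\ell-\mathcal T^\infty)Y^\infty\big)
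$$
$k$ times proves (i).

**Step 5. The advantage near the boundary.** From now on, we evaluate at $\theta=\theta_0$. Put $\varphi=\mathcal MY$, $F=f+(\partial_t+L)\varphi$ and $G=g-\varphi(T)$. By Step 4, these functions are uniformly bounded with all their derivatives. By (2.7) and (A3),
$$
J-\varphi=S[F,G],\qquad\bar Q=-S[F,G]\quad\text{on }\{h\ge-r\}. \tag{2.19}
$$
For the threshold policy, these identities are used only on $\{h\le0\}$. By (A2), $|G|\le\mathfrak m+C|h(T,\cdot)|$.

Let $Z_s=h(s,X_s)$, computed along the diffusion without actions, with $Z_t=z$. For the randomised policy,
$$
\mathbb E\int_t^{\tau\wedge T}1_{Z_s\ge2w}\,ds\le Cw^2 . \tag{2.20}
$$
For $\Delta=0$, this follows from (2.1), since the compensator of the first action has mean at most one.

For $\Delta>0$, suppose that $Z_s\ge2w$. Up to the next grid time, the drift of $Z$ contributes at most $w/2$, and its martingale part has variance at most $Cw^2$. By Cantelli's inequality, $Z\ge w$ at that time with conditional probability at least $1/C$. So the left side of (2.20) is at most
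$$
C\Delta\sum_{t<s_j\le T}\mathbb P(Z_{s_j}\ge w,\ \tau\ge s_j)\le Cw^2\sum_j\mathbb P(\tau=s_j)\le Cw^2 .
$$

Choose $V\in C^2$ equal to $|z-3w|$ outside $[2w,4w]$, with $V\ge w/2$, $|V'|\le1$ and $|V''|\le C/w$. Then $V$ is comparable to $w+|z|$. Let $R_0$ be a small constant and $w\le R\le R_0$, and set $\Psi=R(1-e^{-V/R})$. On $\{V(Z)\le R\}$, the volatility of $Z$ is bounded below. There the drift of $\Psi(Z)$ is at most
$$
-\frac1{CR}+\frac Cw1_{Z\ge2w}.
$$
For $0<\upsilon\le T-t$, let $\tau'$ be the minimum of $\tau$, $t+\upsilon$ and the first time that $V(Z)\ge R$. Itô's formula and (2.20) give
$$
\mathbb E\,\Psi(Z_{\tau'})+\frac{\mathbb E[\tau'-t]}{CR}\le C(w+|z|).
$$
On $\{\tau>t+\upsilon\}$, either $\tau'=t+\upsilon$ or $\Psi(Z_{\tau'})\ge R/2$. Taking $R=\sqrt\upsilon\wedge R_0$, we obtain
$$
\mathbb P(\tau>t+\upsilon)\le C(w+|z|)/\sqrt\upsilon . \tag{2.21}
$$
When $\sqrt\upsilon<w$, this bound is trivial.

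Integrating (2.21) gives $\mathbb E[\tau\wedge T-t]\le C(w+|z|)$. Itô's formula for $V(Z)$ and (2.20) then give $\mathbb E|Z_{\tau\wedge T}|\le C(w+|z|)$. Consequently, at points where $h=z$,
$$
|S[F,G]|\le C(w+|z|)+C\,\mathfrak m\,\min\Big(1,\frac{w+|z|}{\sqrt{T-t}}\Big). \tag{2.22}
$$

The threshold policy acts no later than the policy with $\Delta=0$ and $\ell=w^{-2}1_{[0,\infty)}$. So it satisfies (2.21) with $w=0$, and
$$
|S^\infty[F,G]|\le C|h|/\sqrt{T-t}. \tag{2.23}
$$

**Step 6. Proof of (ii).** Let $P_{t,s}$ be the transition operators of the diffusion. Then
$$
J^\ell(t)=P_{t,T}g+\int_t^TP_{t,s}f\,ds+\int_{(t,T]}P_{t,s}\big[\ell(h^\theta)(\mathcal MJ^\ell-J^\ell)(s)\big]\,\bar\nu(ds).
$$
This is a Volterra equation whose kernel is bounded and $C^1$ in $\theta$ in the supremum norm. Differentiate it and use $\int\nabla_\theta\pi\,d\mu=0$. Solving the resulting linear equation gives
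$$
\nabla_\theta J^\ell=\mathbb E\int_{(t,T]}\Big(\ell'(h)\,\bar Q\,\nabla_\theta h+\ell(h)\int_AQ\,\nabla_\theta\pi\,d\mu\Big)(s,X_{s-},I_{s-})\,\bar\nu(ds).
$$
Since $\ell'=0$ wherever $\ell=0$, the compensation formula shows that the right side is $\mathbb E\,\mathcal G$.

For the second moment, start where $\zeta=1$, and let $\varrho(s,z)$ be the density of $Z_s$ on $\{\tau>s\}$, for $|z|\le2r$. On this set $p=q$, and $\omega^{-1}$ is bounded in $L^2(\Sigma_z)$. The coarea formula, (2.10)–(2.12) and (2.17) give
$$
\varrho(s,z)\le C\|u^\ell(s)\|_{L^2(\Sigma_z)}\le C(w+|z|). \tag{2.24}
$$
This holds for every $s$ if $\Delta=0$, and on average over every cell otherwise.

In the second case there is no killing inside a cell. For $|h(s_j,x)|\le r$, the local $L^1$–$L^\infty$ estimate gives
$$
p(s_j-,x)\le C\Delta^{-1-d/2}\int_{\rm cell}\int_{|x'-x|<\sqrt\Delta}p(s,x')\,dx'\,ds .
$$
The level set $\{h(s_j,\cdot)=z\}$ has area at most $C\Delta^{(d-1)/2}$ in a ball of radius $\sqrt\Delta$. Integrating over it, we get for $|z|\le r$
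$$
\varrho(s_j-,z)\le C\Delta^{-3/2}\int_{\rm cell}\int_{|z'-z|\le C\sqrt\Delta}\varrho(s,z')\,dz'\,ds\le C(w+|z|).
$$

Let $\mathcal G_n$ be the $n$-th term of (2.3), set to zero if $\tau_n>T$. The term $Q\nabla_\theta\log\pi$ is bounded, and $(\tau,Z_\tau)$ has law $\ell(z)\varrho(s-,z)\,dz\,\bar\nu(ds)$ on $\{|z|\le r\}$. Also,
$$
\int_{(0,T]}\min\Big(1,\frac{(w+|z|)^2}{T-s}\Big)\bar\nu(ds)\le C(w+|z|)^2|\log w| .
$$
With (2.19) and (2.22), these facts bound $\mathbb E|\mathcal G_1|^2$ by the right side of (2.4), which we call $K$.

Every action lands where $\zeta=1$. The strong Markov property therefore gives $\mathbb E|\mathcal G_n|^2\le K\,\mathbb P(\tau_{n-1}\le T)$. Minkowski's inequality and (2.6) prove (2.4).

**Step 7. Proof of (iii).** Keep $F$ and $G$ frozen at $\theta_0$, and put $v=S^\infty[F,G]$. We first show that, where $\zeta>0$,
$$
\nabla_\theta S^\infty[F,G]=\mathbb E\big[(\partial_hv\,\nabla_\theta h)(\tau,X_{\tau-})\,1_{\tau<T}\big]. \tag{2.25}
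$$
This is the boundary sensitivity formula of [3]. We give a proof because the terminal and boundary data of $v$ need not match.

By (2.10), $q$ is smooth up to the moving boundary and decays exponentially in $x$. Let $\alpha=\sigma\sigma^\top/2$. The exit point $(\tau,X_{\tau-})$ has density $-\alpha\nabla p\cdot n$ on $\{h=0\}$, with respect to surface measure and time. In particular, $\tau$ has a bounded density on $[t,T]$.

The derivative $\dot p=\nabla_\theta p$ solves the forward equation in $\{h<0\}$, with zero initial value. Differentiating the identity $p=0$ on $\{h^\theta=0\}$ gives the boundary value $\dot p=\partial_hp\,\nabla_\theta h$.

For $s\le T'<T$, the function $v$ is smooth up to the boundary, vanishes there, and solves $(\partial_s+L)v=-F$. Green's formula gives
$$
\begin{aligned}
\int_t^{T'}\!\!\int_{h<0}\dot p\,F+\int_{h<0}(\dot p\,v)(T')
&=-\int_t^{T'}\!\!\int_{h=0}\dot p\;\alpha\nabla v\cdot n\\
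&=\int_t^{T'}\!\!\int_{h=0}\partial_hv\,\nabla_\theta h\,(-\alpha\nabla p\cdot n).
\end{aligned}
$$
The second equality holds because $\nabla p$ and $\nabla v$ are parallel to $\nabla h$ on the boundary.

Let $T'\uparrow T$. The left side tends to $\iint\dot pF+\int\dot p(T)G$. This equals $\nabla_\theta S^\infty[F,G]$, since $p$ vanishes on the boundary. By (2.23), $|\partial_hv|\le C(T-s)^{-1/2}$ on the boundary. So the right side converges by dominated convergence. This proves (2.25) and shows that its integrand has uniformly bounded $L^1$ norm.

Now differentiate $Y=U+\mathcal TY$, and use (2.7), (2.19) and (2.25):
$$
\nabla_\theta Y=\zeta\,\mathbb E\Big[\big(-\partial_h\bar Q\,\nabla_\theta h+Q\,\nabla_\theta\log\pi\big)(\tau,X_{\tau-},I_{\tau-},e_1)\,1_{\tau<T}\Big]+\mathcal T\nabla_\theta Y .
$$
Iterating this identity and using (2.6) proves (2.5). ∎

**Remark 2.2.** Nondegeneracy cannot simply be dropped. Take $X_s=s$, $h^\theta=x-\theta$ and $f=g=0$, with a single action of cost one. Then $J^\infty=-1_{\theta\le T}$, which is discontinuous. Thus (i) and (iii) fail for the general Markov dynamics allowed in [5].

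## 3 Application to sampling grids and intensity schedules

Conditions (A2) and (A3) hold for the usual start-and-stop rule with two regimes. Take $d=1$ and $\gamma=0$, let each action change the regime, and set
$$
h^\theta(t,x,0)=x-\beta_0^\theta(t),\qquad h^\theta(t,x,1)=\beta_1^\theta(t)-x,\qquad\beta_0^\theta-\beta_1^\theta\ge7r .
$$
Impulse control corresponds to $\gamma\ne0$. Stopping corresponds to a regime in which $h\equiv-6r$.

The three grids considered in [5] are all covered.

| Grid | Clock | Rate $\Lambda$ |
|---|---|---|
| Poisson | $ds$ | its intensity |
| deterministic, with step $\Delta$ | $\Delta\sum_j\delta_{j\Delta}$ | $1/\Delta$ |
| each date $j\Delta$ kept with probability $p_{\rm samp}$ | $\Delta\sum_j\delta_{j\Delta}$ | $p_{\rm samp}/\Delta$ |

Fix a smooth nondecreasing function $\varsigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. At each grid point, act with probability $\varsigma(h^\theta/\varepsilon)$, where $0<\varepsilon\le\Lambda^{-1/2}$. The profile is $\ell=\Lambda\,\varsigma(\cdot/\varepsilon)$, which has width $w=\Lambda^{-1/2}$. Since $\varsigma'^2\le2\|\varsigma''\|_\infty\varsigma$, we have $\mathcal I(\ell)\le Cw/\varepsilon$. For $\Lambda\ge w_0^{-2}$, Theorem 2.1 gives
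$$
|\mathbb E\,\mathcal G-\nabla_\theta J^\infty|\le\frac C{\sqrt\Lambda},\qquad
\mathbb E|\mathcal G|^2\le C\,\frac{1+\mathfrak m^2\log\Lambda}{\varepsilon\sqrt\Lambda}. \tag{3.1}
$$

With $\varepsilon=\Lambda^{-1/2}$, the variance is $O(\log\Lambda)$, and it is bounded if $\mathfrak m=0$. Part (i) also applies to $\ell=\Lambda1_{[0,\infty)}$, the rule that acts at the first grid point where $h^\theta\ge0$.

The next result justifies increasing the intensity during training, when the critic is exact.

**Corollary 3.1.** *Let Assumption A hold with $\Theta=\mathbb R^p$, and suppose that the initial state satisfies $h^\theta\le-6r$ for all $\theta$. Take deterministic $\eta_j>0$ and $\Lambda_j\ge w_0^{-2}$. Set $\theta_{j+1}=\theta_j+\eta_j\mathcal G^{(j)}$, where $\mathcal G^{(j)}$ is (2.3) on a fresh episode with parameter $\theta_j$, rate $\Lambda_j$ and $\varepsilon_j=\Lambda_j^{-1/2}$. Then*
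$$
\sum_{j\le n}\eta_j\,\mathbb E|\nabla_\theta J^\infty(\theta_j)|^2\le C\Big(1+\sum_{j\le n}\frac{\eta_j}{\Lambda_j}+\sum_{j\le n}\eta_j^2\log\Lambda_j\Big).
$$
*In particular, if $\eta_j=j^{-1/2}$ and $\Lambda_j$ is of order $j$, then $\min_{j\le n}\mathbb E|\nabla_\theta J^\infty(\theta_j)|^2=O(n^{-1/2}\log^2n)$.*

*Proof.* By (2.2), the Hessian of $J^\infty$ is bounded. Taylor's formula, (3.1) and Young's inequality give
$$
\mathbb EJ^\infty(\theta_{j+1})\ge\mathbb EJ^\infty(\theta_j)+\frac{\eta_j}2\,\mathbb E|\nabla_\theta J^\infty(\theta_j)|^2-\frac{C\eta_j}{\Lambda_j}-C\eta_j^2\log\Lambda_j .
$$
Sum over $j$ and use that $J^\infty$ is bounded. ∎

The corollary concerns stationarity for the original objective over threshold policies. It does not address global optimality or the error of a learned critic.

## 4 Sharpness in a stopping problem

Let $T=1$, and let $X$ be a Brownian motion on $\mathbb R$ started at $0$ in regime $0$. Take $A=\{0,1,2\}$, $\gamma=0$ and $r=1/6$. In regime $0$, set $h^\theta=x-\theta$ with $\theta>1$, and let an action select regime $1$ or $2$ with equal probabilities. In regimes $1$ and $2$, set $h\equiv-1$. Use the Poisson grid and the profile of Section 3, with $w=\Lambda^{-1/2}$.

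**Proposition 4.1.** *There are $K>2$ and $C$ such that the following hold for all large $\Lambda$ and all $\varepsilon\le\Lambda^{-1/2}$.*

*(a) If $f=1_{a=0}$ and $g=c=0$, then*
$$
\sup_{\theta\in[2,K]}|\partial_\theta J^\ell-\partial_\theta J^\infty|\ge\frac1{C\sqrt\Lambda}.
$$

*(b) Let $f=g=0$ and $\theta\in[2,K]$, and let the two marks cost $0$ and $2$. Let $\tilde{\mathcal G}$ be the sum in (1.1). Then*
$$
\operatorname{Var}\mathcal G\ge\frac{\log\Lambda}{C\varepsilon\sqrt\Lambda},\qquad\operatorname{Var}\tilde{\mathcal G}\ge\frac{\sqrt\Lambda}{C\varepsilon}\ge\frac\Lambda C .
$$

*Proof.* Put $Z=X-\theta$. No action occurs while $Z\le0$. Given the path, the probability of no action during a time interval of length $w^2$ is at least $\exp(-1)$. Over such an interval, the Brownian transition density between $[-2w,-w]$ and $[0,w]$ is at least $1/(Cw)$.

The reflection principle gives two further bounds. Started in $[-2w,-w]$, the process $Z$ stays negative for a time $\upsilon\ge w^2$ with probability at least $w/(C\sqrt\upsilon)$. Started at $-\theta$, it stays negative up to time $s-w^2$ and ends in $[-2w,-w]$ with probability at least $w^2/C_K$, for $s\in[1/2,1]$ and $\theta\in[2,K]$. Hence, for $z\in[0,w]$,
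$$
\mathbb P(\tau>\upsilon\mid Z_0=z)\ge\frac w{C\sqrt\upsilon}\quad(w^2\le\upsilon\le1),\qquad
\varrho(s,z)\ge\frac w{C_K}\quad(\tfrac12\le s\le1). \tag{4.1}
$$

(a) Let $\tau^\infty$ be the hitting time of $\theta$, and let $m(\upsilon)=\mathbb E[\tau\wedge\upsilon\mid Z_0=0]$. This function is nondecreasing and does not depend on $\theta$. By (4.1) and (2.21), $m(1/2)\ge w/C$ and $m(1)\le Cw$. The strong Markov property gives
$$
J^\ell-J^\infty=\mathbb E\big[m(1-\tau^\infty)1_{\tau^\infty<1}\big].
$$
At $\theta=2$, this is at least $w/C'$. At $\theta=K$, it is at most $Cw\,\mathbb P(\tau^\infty<1)$, which is below $w/(2C')$ for a large fixed $K$. The mean value theorem proves (a).

(b) In regime $0$, we have $\bar Q(s,x)=-\mathbb P_{s,x}(\tau>1)$ and $Q=\bar Q\pm1$, with equal probabilities. The function $\ell'^2/\ell$ is supported in $[0,w]$, and its integral is a positive constant times $1/(w^2\varepsilon)$. By (4.1),
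$$
\mathbb E\,\mathcal G^2=\iint\varrho\,\frac{\ell'^2}\ell\,\bar Q^2\,dz\,ds\ge\frac1{Cw\varepsilon}\int_{1/2}^{1-w^2}\frac{w^2}{1-s}\,ds\ge\frac{w|\log w|}{C\varepsilon},
$$
and
$$
\mathbb E\,\tilde{\mathcal G}^2=\iint\varrho\,\frac{\ell'^2}\ell\,(\bar Q^2+1)\,dz\,ds\ge\frac1{Cw\varepsilon}.
$$
Both variables have mean $\partial_\theta J^\ell$, which is bounded by (2.2). This proves (b). ∎

Both bounds in (3.1) are therefore attained. In this example, with $\varepsilon=\Lambda^{-1/2}$, replacing (1.1) by (2.3) reduces the variance from order at least $\Lambda$ to order $\log\Lambda$.
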